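\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathbb B}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact Limits of Input-to-State Safety for a Planar Robot\\ through the John Constant of the Unsafe Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which bounded unsafe sets admit a quadratic input-to-state safety barrier function for the planar robot $\dot x=v+u$ under the gradient law. Such a function exists near the unsafe set if and only if the closure of this set has finitely many components and its complement satisfies a John condition. The infimum of the constants in the barrier inequalities is then exactly the John constant. More generally, for a connected planar unsafe set and bounded speed, every $\mathcal K_\infty$ lower bound on the clearance that is attainable in open loop from all safe states is attained robustly, with arbitrarily small loss, by one smooth static feedback. In higher dimensions a John constant below $\sqrt2$ is sufficient, and this threshold is sharp even for topological balls.
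\end{abstract}

\section{Introduction}

A controller for a safety-critical system must keep the state away from a set $\D$ of unsafe states, also when the plant is disturbed. Romdlony and Jayawardhana \cite{RJ16,RJ17} quantified this requirement by input-to-state safety (ISSf), which bounds the clearance $|x(t)|_\D$ from below in terms of the initial clearance, the time and the disturbance. Their certificate is an ISSf barrier function $B$. It lies between two functions of the distance to $\D$ and satisfies a dissipation inequality. The unsafe set in their theory is any bounded open set. In their example, a mobile robot steered by $v=-\nabla B$, it is a disc.

Much of the later work describes safety by a level set of a given function \cite{KA19,WLJ26}. In that setting there are converse theorems \cite{MC24} and topological obstructions \cite{SA26}, but the values and the gradient of a barrier function can be changed at will without changing the safe set \cite{LPE26}. The original formulation is more rigid, because it ties $B$ to the Euclidean distance. This raises a question that, to our knowledge, has not been asked. \emph{Which unsafe sets admit an ISSf barrier function with quadratic bounds, and what are the best bounds for a given set?}

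One limitation is easy to see. A robot of unit speed that leaves a narrow pocket gains clearance slowly. Let $J$ be the infimum of the constants for which every initial state admits a motion with
\begin{equation}\label{john}
J\,|x(t)|_\D\ \ge\ |x(0)|_\D+t .
\end{equation}
This is a form of the John constant of the free space \cite{John61,NV91}. The motions in \eqref{john} are open-loop, and each can be chosen independently of the others. A barrier function must supply all of them at once, continuously and without deadlock. Around obstacles such a continuous choice is often impossible \cite{Sontag99}.

In this paper we show that in the plane the choice costs nothing. If $\overline\D$ is connected and $J$ is finite, then for every $\kappa>J$ there is a barrier function with Lipschitz gradient such that
\[
-\tfrac12\kappa^2|\xi|_\D^2\le B(\xi)\le-\tfrac12|\xi|_\D^2,\qquad \dot B\le B+\tfrac12\|u\|^2
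\]
under the gradient law, and there is none for $\kappa<J$. A local version covers all bounded planar sets. For connected sets we also replace the linear bound \eqref{john} by an arbitrary $\mathcal K_\infty$ function, in keeping with the nonlinear setting of \cite{RJ17}. No regularity of $\partial\D$ is assumed. The main step is a geometric fact: the set of states from which the robot can still outrun a growing neighborhood of a connected planar obstacle has positive reach.

The closest earlier result is due to Gehring, Hag and Martio \cite{GHM89}. They showed that hyperbolic geodesics in a simply connected planar John domain are John curves. This gives a continuous family of escape curves and suggests the qualitative part of our result, but with a larger constant. Smooth approximations of the distance without critical points are known for domains of class $C^0$ \cite{BZ17}, and the distance itself has a generalized gradient bounded away from zero near sets of positive $\mu$-reach \cite{CCL09}. Our barrier functions have no critical points even where the distance has local maxima. Finally, the dissipation inequality is a Polyak--{\L}ojasiewicz inequality for $-B$. For $C^2$ functions that inequality forces the minimizers to form a manifold \cite{RB25}. Our theorem identifies the compact planar sets that occur when the gradient is only Lipschitz.

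Section 2 fixes the notation and collects the necessary conditions. Section 3 contains the planar results. Section 4 treats higher dimensions, and Section 5 gives examples.

\section{Preliminaries}

\textbf{Notation.} We consider the robot of \cite{RJ17} in dimension $n$,
\begin{equation}\label{robot}
\dot x=v+u,\qquad x(0)=x_0\in\R^n,
\end{equation}
with control $v$ and measurable disturbance $u$. The unsafe set $\D$ is any nonempty bounded set. We write
\[
K=\overline\D,\qquad \Omega=\R^n\setminus K,\qquad d(\xi)=|\xi|_\D=\dist(\xi,K).
\]
The norm is Euclidean, and $\B_r(a)$ is the open ball. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. A \emph{path} is a $1$-Lipschitz curve, that is, an undisturbed motion of \eqref{robot} with $\|v\|\le1$.

\begin{definition}\label{defB}
Let $\X\supset K$ be open. A function $B\in C^1(\X\setminus K)$, extended by zero to $K$, is a \emph{quadratic ISSf barrier function with constant $\kappa$} if
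\begin{align}
-\tfrac12\kappa^2d(\xi)^2\le B(\xi)&\le-\tfrac12d(\xi)^2,\label{B1}\\
\nabla B(\xi)\cdot\big(-\nabla B(\xi)+w\big)&\le B(\xi)+\tfrac12\|w\|^2\label{B2}
\end{align}
for all $\xi\in\X\setminus K$ and $w\in\R^n$. It is \emph{global} if $\X=\R^n$. We denote the infimum of the possible constants by $\kappa(\D)$, and the infimum over global functions by $\kappa_\infty(\D)$, with $\inf\emptyset=\infty$.
\end{definition}

These are the barrier conditions of \cite{RJ17} for the closed loop $v=-\nabla B$, in normalized form. Indeed, \eqref{B2} is equivalent to $\|\nabla B\|^2\ge-2B$. If $B$ satisfies the conditions of \cite{RJ17} with quadratic comparison functions, then $\|\nabla B\|^2\ge c|B|$ for some $c>0$, so a large multiple of $B$ satisfies Definition \ref{defB}.

It is convenient to work with $h=\sqrt{-2B}$. An \emph{escape function} on $\X$ is a continuous $h:\X\to[0,\infty)$ that vanishes exactly on $K$, is $C^1$ on $\X\setminus K$, and satisfies $\|\nabla h\|\ge1$ there. Thus $B$ satisfies Definition \ref{defB} if and only if $h$ is an escape function with $d\le h\le\kappa d$.

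\begin{definition}\label{defJ}
The \emph{John constant} $J(\D)$ is the infimum of the numbers $J$ with the following property for some $s>0$: every $\xi$ with $0<d(\xi)<s$ starts a path $\gamma$ such that
\[
d(\xi)+t\le J\,d(\gamma(t)),\qquad 0\le t<s.
\]
The \emph{global John constant} $J_\infty(\D)$ is defined in the same way with $s=\infty$.
\end{definition}

The next proposition collects what an escape function implies.

\begin{proposition}\label{necessary}
Let $h$ be an escape function on $\X$.
\begin{enumerate}
\item[(i)] $K$ has finitely many components, and $h\ge d$ near $K$. If $\X=\R^n$, then $K$ is connected and $h\ge d$ everywhere.
\item[(ii)] If $h\le\kappa d$, then any two sufficiently close points $k_1,k_2\in K$ lie in a connected subset of $K$ of diameter at most $(1+2\kappa)\|k_1-k_2\|$.
\item[(iii)] Under $v=\nabla h/\|\nabla h\|$ and $\|u\|\le1$, solutions from $x_0\in\X\setminus K$ satisfy, while they remain in $\X$,
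\begin{equation}\label{est1}
h(x(t))\ge h(x_0)+\int_0^t(1-\|u(\tau)\|)\,d\tau .
\end{equation}
\item[(iv)] Let $d\le h\le\kappa d$, $B=-h^2/2$ and $v=-\nabla B$. If $2\|u(t)\|\le e^{t/2}|x_0|_\D$ for almost all $t$, then solutions from $x_0\in\X\setminus K$ satisfy, while they remain in $\X$,
\begin{equation}\label{est2}
\kappa\,|x(t)|_\D\ge e^{t/2}|x_0|_\D .
\end{equation}
\end{enumerate}
In particular, $J(\D)\le\kappa(\D)$ and $J_\infty(\D)\le\kappa_\infty(\D)$.
\end{proposition}

Inequality \eqref{est2} gives the ISSf inequality of \cite{RJ17} in $\X$, with $\sigma(s)=\kappa s$, $\mu(s,t)=se^{t/2}$ and $\phi(s)=2s$, for the disturbances that are admissible in the sense of that paper.

\begin{proof}
For $\eta\in(0,\frac12]$, choose a smooth vector field $X$ on $\X\setminus K$ with $\|X\|\le1$ and $\nabla h\cdot X\ge1-\eta$. The backward orbit of $\xi$ exists for a time at most $h(\xi)/(1-\eta)$, so it converges to a boundary point $R(\xi)$ of $\X\setminus K$, and
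\[
\|R(\xi)-\xi\|\le h(\xi)/(1-\eta).
\]
If $\xi$ is close to $K$, or if $\X=\R^n$, then $R(\xi)\in K$. Letting $\eta\to0$ gives $h\ge d$, the argument of \cite{KNS16}.

Now fix $\eta=\frac12$ and let $R$ be the identity on $K$. The map $R$ is continuous, because nearby orbits stay together until $h$ is small, and their remaining length is at most $2h$. So $R$ retracts a neighborhood of $K$, or all of $\R^n$, onto $K$. For close points $k_1,k_2$, the set $R([k_1,k_2])$ is connected and contains both. Since $K$ is compact and $d\le\|k_1-k_2\|/2$ on the segment, (i) and (ii) follow.

In (iii) we have $\dot h\ge\|\nabla h\|(1-\|u\|)\ge1-\|u\|$. In (iv), put $y(t)=e^{t/2}|x_0|_\D$. Whenever $h\ge y/2$,
\[
\dot h=h\|\nabla h\|^2+\nabla h\cdot u\ge h-y/2,
\]
so $\frac{d}{dt}(h-y)\ge h-y$. Hence $h\ge y$ persists. The last claim follows from \eqref{est1} with $u=0$.
\end{proof}

We shall use two further tools. A closed set $A$ has \emph{reach at least $r$} if every point at distance less than $r$ from $A$ has a unique nearest point in $A$.

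\begin{theorem}[Federer {\cite[Theorem 4.8]{Federer59}}]\label{federer}
Let $A$ have reach at least $r$, let $0<\dist(y,A)<r$, let $p\in A$ be nearest to $y$, and put $\nu=(y-p)/\|y-p\|$. Then $\dist(\cdot,A)$ is $C^1$ near $y$, its gradient at $y$ is $\nu$, and $\B_r(p+r\nu)\cap A=\emptyset$.
\end{theorem}

The second tool is a standard smoothing argument, cf.\ \cite{Wilson69}.

\begin{lemma}\label{smooth}
Let $U=\{0<d<s\}$ with $s\le\infty$, let $g:U\to(0,\infty)$ be locally Lipschitz, and let $\mu,\epsilon>0$. Suppose that each $\xi\in U$ has a neighborhood $N_\xi$ and a vector $e$ with $\|e\|\le1$ such that $\nabla g\cdot e\ge\mu$ almost everywhere in $N_\xi$. Then there is a smooth $h$ on $U$ with
\[
\|\nabla h\|\ge1,\qquad g/\mu\le h\le(1+\epsilon)g/\mu .
\]
Suppose in addition that $\nabla g$, $g/d$ and $d/g$ are bounded, and that $N_\xi\supset U\cap\B_{cd(\xi)}(\xi)$ for a fixed $c>0$. Then such an $h$ exists on $\{0<d<s/2\}$ with $\|\nabla h\|$ and $d\,\|\nabla^2h\|$ bounded.
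\end{lemma}

\begin{proof}
Let $\psi\ge0$ be a mollifier supported in the unit ball, and put
\[
\tilde g(\xi)=\int g(\xi+\ell(\xi)z)\,\psi(z)\,dz,
\]
where $\ell$ is smooth and positive. Then $\tilde g$ is smooth. Its gradient differs from an average of $\nabla g$ over $\B_{\ell(\xi)}(\xi)$ by at most $\|\nabla\ell(\xi)\|$ times the Lipschitz constant of $g$ on that ball.

By a partition of unity, $\ell$ and $\|\nabla\ell\|$ can be made smaller than any given positive continuous function. So for any $\epsilon'>0$ we can arrange that each of these balls lies in one of the neighborhoods, that $|\tilde g-g|\le\epsilon'g$, and that $\|\nabla\tilde g\|\ge(1-\epsilon')\mu$. Take $h=\tilde g/((1-\epsilon')\mu)$.

Under the additional assumptions, let $\ell$ be a small multiple of Stein's regularized distance \cite[Ch.~VI, Theorem 2]{Stein70}. This is a smooth function comparable with $d$, whose derivatives of order $j$ are $O(d^{1-j})$. Differentiating the kernel gives the stated bounds.
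\end{proof}

In the second case of the lemma, $B=-h^2/2$ has bounded Hessian off $K$, and $\nabla B\to0$ at $K$. Hence $\nabla B$ is Lipschitz on a neighborhood of $K$, and on $\R^n$ if $s=\infty$.

\section{Planar unsafe sets}

Throughout this section $n=2$. Our first result turns open-loop escape into a smooth static feedback.

\begin{theorem}\label{main}
Let $K$ be connected and $\rho\in\mathcal K_\infty$. Suppose that every $\xi\in\Omega$ starts a path $\gamma$ with $d(\gamma(t))\ge\rho(t)$ for all $t\ge0$. Then for every $\theta\in(0,1)$ there is an escape function $h$ on $\R^2$, smooth on $\Omega$, such that
\begin{enumerate}
\item[(i)] $d\ge\theta\rho(\theta h)$;
\item[(ii)] $h(\xi)\ge s$ whenever some path from $\xi$ satisfies $d(\gamma(t))\ge\rho(s+t)$ for all $t\ge0$.
\end{enumerate}
Consequently, for $v=\nabla h/\|\nabla h\|$, $\|u\|\le1$ and $x_0\in\Omega$,
\begin{equation}\label{issf}
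|x(t)|_\D\ge\theta\rho\Big(\theta\Big[h(x_0)+\int_0^t(1-\|u(\tau)\|)\,d\tau\Big]\Big),\qquad h(x_0)\ge|x_0|_\D .
\end{equation}
\end{theorem}

Both hypotheses are necessary for an escape function on $\R^2$ with $d\ge\rho(h)$, by Proposition \ref{necessary}. Property (ii) says that the feedback is nearly optimal for the profile $\rho$ from all initial states simultaneously. The dependence on the disturbance is optimal as well, since $u=-mv$ reduces the speed of any controller to at most $1-m$.

Linear profiles give the answer to the question of the Introduction.

\begin{theorem}\label{exact}
Let $\D\subset\R^2$ be nonempty and bounded.
\begin{enumerate}
\item[(a)] If $K$ has finitely many components, then $\kappa(\D)=J(\D)$. Otherwise $\kappa(\D)=\infty$.
\item[(b)] If $K$ is connected, then $\kappa_\infty(\D)=J_\infty(\D)$. Otherwise $\kappa_\infty(\D)=\infty$.
\end{enumerate}
In both cases, every constant above the infimum is achieved by a barrier function that is smooth off $K$ and has a Lipschitz gradient.
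\end{theorem}

The proofs rest on the following sets. Let $r\in\mathcal K_\infty$ be $C^1$ on $(0,\infty)$ with $0<r'\le1$. For $s>0$, put
\begin{equation}\label{Es}
E_s=\{\xi:\ \text{some path from $\xi$ satisfies } d(\gamma(t))\ge r(s+t)\text{ for all }t\ge0\}.
\end{equation}
One may think of a fire that covers $\{d<r(s)\}$ at time $s$. Then $E_s$ is the set of states from which escape is still possible. It is closed by the Arzel\`a--Ascoli theorem, and it contains the exterior of a large disc.

\begin{proposition}\label{reach}
If $K\subset\R^2$ is compact and connected, then $E_s$ has reach at least $r(s)$.
\end{proposition}

We approximate $E_s$ by the usual backward recursion for viability kernels \cite{SP94}, and show that each iterate is concave only where it touches the fire. Step 4 below is in the spirit of the inscribed-disc argument of Pestov and Ionin \cite{PI59}.

\begin{proof}
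Choose $S>s$ with $r(S)>\operatorname{diam}K$. For large $N$, put $\delta=(S-s)/N$ and $r_j=r(s+j\delta)$, so that
\[
\delta<r_0/2,\qquad r_j\le r_{j+1}\le r_j+\delta,\qquad r_{j+1}^2-r_j^2\ge\delta^2 .
\]
Define
\[
A_N=\{d\ge r_N\},\qquad A_j=\{d\ge r_j\}\cap\{\dist(\cdot,A_{j+1})\le\delta\}.
\]
Then $A_j\supset A_{j+1}$ and $A_j\supset E_{s+j\delta}$.

Let $A$ be closed, $p\in A$, and let $(e,\nu)$ be an orthonormal basis. We call $(p,\nu)$ a \emph{concave point} of $A$ if some disc $\B_a(p+a\nu)$ misses $A$, and each of the two open quadrants
\[
\{z:\ (z-p)\cdot\nu>0,\ \pm(z-p)\cdot e>0\}
\]
contains points of $A$ arbitrarily close to $p$. We prove the following claims by downward induction on $j$.
\begin{enumerate}
\item[(1)] $A_j$ is connected.
\item[(2)] If $(p,\nu)$ is a concave point of $A_j$, then $p+r_j\nu\in K$.
\item[(3)] Every point of $F=\R^2\setminus A_j$ lies in an open disc of radius $r_j-\delta$ contained in $F$.
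\item[(4)] $A_j$ has reach at least $r_j$.
\end{enumerate}
Write $\Phi=\dist(\cdot,A_{j+1})$ for $j<N$, and $\Phi=0$ for $j=N$.

\emph{Step 1.} The complement of $A_N$ is bounded and star-shaped about any point of $K$, so $A_N$ is connected. Let $j<N$ and $q\in A_j$, and let $q'\in A_{j+1}$ be nearest to $q$. For $k\in K$ and $\lambda\in[0,1]$,
\[
\|(1-\lambda)q+\lambda q'-k\|^2\ge(1-\lambda)r_j^2+\lambda r_{j+1}^2-\lambda(1-\lambda)\delta^2\ge r_j^2 .
\]
Thus $[q,q']\subset A_j$, which proves (1).

\emph{Step 2.} Let $(p,\nu)$ be a concave point of $A_j$, and take points $z_i^\pm\to p$ of $A_j$ in the two quadrants. They avoid a disc tangent at $p$, so the directions of $z_i^\pm-p$ tend to $\pm e$. For small $t>0$ the point $p+t\nu$ is not in $A_j$. There are two cases.

Suppose first that $d(p+t\nu)<r_j$ along a sequence $t\to0$. Passing to a limit of nearest points gives $k\in K$ with $\|k-p\|=r_j$ and $(k-p)\cdot\nu\ge0$. Since $\|z_i^\pm-k\|\ge r_j$, we also have $\pm(k-p)\cdot e\le0$. Hence $k=p+r_j\nu$.

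Otherwise $\Phi(p+t\nu)>\delta$ for all small $t>0$. Then $j<N$ and $\Phi(p)=\delta$. By Theorem \ref{federer}, $\Phi$ has a unit gradient at $p$. It satisfies $\nabla\Phi(p)\cdot\nu\ge0$, and $\pm\nabla\Phi(p)\cdot e\le0$ because $\Phi(z_i^\pm)\le\delta$. So $\nabla\Phi(p)=\nu$. The point of $A_{j+1}$ nearest to $p$ is therefore $q=p-\delta\nu$, and $\B_{r_{j+1}}(q+r_{j+1}\nu)$ misses $A_{j+1}$.

Let $z$ be one of the points $z_i^\pm$, and let $w\in A_{j+1}$ be nearest to $z$. Then $w\to q$ as $i\to\infty$. Write
\[
z=q+a'e+(\delta+b')\nu,\qquad w=q+ae+b\nu,
\]
where $b'>0$. From $\|z-w\|\le\delta$ we get $b\ge b'>0$. Since $w$ avoids the disc, $a^2+b^2\ge2r_{j+1}b$. If $aa'\le0$ and $i$ is so large that $b\le\delta$, then
\[
\|z-w\|^2\ge a^2+(\delta-b)^2\ge\delta^2+2b(r_{j+1}-\delta)>\delta^2,
\]
which is false. Hence $a$ has the sign of $a'$, and $(q,\nu)$ is a concave point of $A_{j+1}$. By induction, $k=q+r_{j+1}\nu\in K$. Now
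\[
r_j\le d(p)\le\|k-p\|=r_{j+1}-\delta\le r_j,
\]
so again $k=p+r_j\nu$. This proves (2).

\emph{Step 3.} The set $F$ is the union of $\{d<r_j\}$ and $\{\Phi>\delta\}$. The first is a union of discs of radius $r_j$. By Theorem \ref{federer}, the second is the union of the discs $\B_{r_{j+1}-\delta}(c)$ with $\Phi(c)\ge r_{j+1}$. This proves (3).

\emph{Step 4.} Suppose that a point $y$ has two nearest points $p_1\ne p_2$ in $A_j$, at a distance $\ell<r_j$. Let $G$ be the component of $F$ that contains $y$. It is bounded, and it is simply connected by (1). The arc $\Sigma=(p_1,y]\cup[y,p_2)$ is a crosscut of $G$. A crosscut divides a simply connected planar domain into exactly two domains, each having the crosscut in its boundary \cite{Newman51}. Each of the two therefore contains one of the sectors of $\B_\ell(y)\setminus\Sigma$.

Every point of $\Sigma$ is within distance $\ell<r_j$ of $A_j$, so $\Sigma$ misses $K$. \emph{Since $K$ is connected}, one of the two domains, say $G'$, misses $K$.

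Let $p$ be a point of $\overline{G'}$ farthest from $y$, at distance $L\ge\ell$. If $L=\ell$, choose the midpoint of the arc of the sector. In either case $p\in\partial G'\setminus\overline\Sigma\subset A_j$. Put $\nu=(y-p)/L$, and let $V$ be a small disc about $p$ that misses $\overline\Sigma$.

We claim that $(p,\nu)$ is a concave point of $A_j$. Take points $z_i\in G'$ tending to $p$, and discs $D_i\ni z_i$ as in (3). The convex set $D_i\cap V$ lies in $F\setminus\Sigma$, hence in $G'$. A subsequence of the discs converges to an open disc $D\subset F$ with $p\in\partial D$ and $D\cap V\subset G'\subset\B_L(y)$. So $D$ is tangent to $\partial\B_L(y)$ at $p$, with inner normal $\nu$.

For small $\tau\ne0$, the segment $\{p+\tau e+b\nu:0\le b\le|\tau|\}$ has one end in $D\cap V$ and the other outside $\overline\B_L(y)$. It therefore contains a point of $\partial G'\cap V\subset A_j$. That point lies in $\overline\B_L(y)$, so it has $b>0$. This proves the claim.

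By (2), $k=p+r_j\nu\in K$. The segment $(p,k]$ lies in $\B_{r_j}(k)\subset F$. It starts in $G'$ and ends outside $G'$, so it meets $\Sigma$ at a point $z\ne k$. Since $\B_{r_j}(k)$ misses $A_j$, the only point of $A_j$ nearest to $z$ is $p$. But $z\in\Sigma$ has $p_1$ or $p_2$ as a nearest point. This contradicts $p\notin\overline\Sigma$, and proves (4).

\emph{Step 5.} Let $S\to\infty$ and $\delta\to0$ along a sequence, and denote the resulting sets $A_0$ by $A^i\supset E_s$. A point of $A^i$ starts a polygonal path with $d(\gamma(t))\ge r(s+t)-2\delta$ for $0\le t\le S-s$. By the Arzel\`a--Ascoli theorem, every accumulation point of a sequence $p_i\in A^i$ lies in $E_s$.

Let $0<\dist(y,E_s)<r(s)$, and let $p_i\in A^i$ be nearest to $y$. A subsequence converges to a point $p\in E_s$ nearest to $y$. Put $\nu=(y-p)/\|y-p\|$. By (4) and Theorem \ref{federer}, in the limit the disc $\B_{r(s)}(p+r(s)\nu)$ misses $E_s$. Hence $p$ is the only nearest point.
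\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first regularize the profile. Starting points close to $K$ show that $\rho(t)\le t$. The function
\[
\rho_1(t)=\sup_{\tau\ge0}\{\rho(t+\tau)-\tau\}
\]
is nondecreasing and $1$-Lipschitz, and $\rho\le\rho_1\le t$. Since $d\circ\gamma$ is $1$-Lipschitz, a path with $d(\gamma(t))\ge\rho(s+t)$ for all $t$ satisfies the same bound with $\rho_1$.

Fix $\vartheta\in(\theta,1)$. Choose a continuous $\omega>0$ on $[0,1]$ with $m:=\int_0^1\omega<1$ and $\int_\vartheta^1\omega\ge\vartheta$, and put
\[
r(s)=\int_0^1\rho_1(\lambda s)\,\omega(\lambda)\,d\lambda .
\]
Then $r\in\mathcal K_\infty$ is $C^1$ on $(0,\infty)$, $0<r'\le1$, and $\vartheta\rho(\vartheta s)\le r(s)\le m\rho_1(s)$. Define $E_s$ by \eqref{Es}.

The given path from $\xi\in\Omega$ satisfies $d(\gamma(t))\ge\max\{d(\xi)-t,\rho(t)\}\ge\rho(d(\xi)/2)$. Since $r(s+t)\le m\rho_1(t)+s$, it follows that
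\begin{equation}\label{start}
\xi\in E_s\quad\text{for } 0<s\le(1-m)\rho(d(\xi)/2).
\end{equation}

Put $\Phi(\xi,s)=\dist(\xi,E_s)$, and let $s<s'$. Following an escape path for the time $s'-s$ shows that
\begin{equation}\label{upper}
0\le\Phi(\xi,s')-\Phi(\xi,s)\le s'-s .
\end{equation}
Next let $a=(r(s')-r(s))/2$. A point within distance $a$ of $p\in E_{s'}$ belongs to $E_s$: it can move straight to $p$, wait there until time $s'$, and then escape. Indeed, on the way the clearance is at least $r(s')-a\ge r(s+a)$. Therefore
\begin{equation}\label{lower}
\Phi(\xi,s')-\Phi(\xi,s)\ge\tfrac12\big(r(s')-r(s)\big)\quad\text{if }\Phi(\xi,s)>0 .
\end{equation}

Fix $\eta\in(0,\frac14)$. For $\xi\in\Omega$, define $g(\xi)$ as the solution $s>0$ of
\[
\Phi(\xi,s)=\eta\,r(s).
\]
A solution exists by \eqref{start} and the bound $\Phi(\xi,s)\ge r(s)-d(\xi)$. By \eqref{lower}, the difference $\Phi(\xi,s)-\eta r(s)$ is positive after any zero, so the solution is unique. The same facts give
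\begin{equation}\label{gbounds}
d\ge(1-\eta)\,r\circ g,\qquad g(\xi)>s\ \text{ if }\xi\in E_s,\qquad r\circ g\ \text{ is $4$-Lipschitz}.
\end{equation}
In particular, $g$ is locally Lipschitz.

We now find a common direction of increase. Fix $\xi_0\in\Omega$, put $s_0=g(\xi_0)$ and $\bar r=r(s_0)$, and let $p_0=\xi_0+\eta\bar r e$ be the point of $E_{s_0}$ nearest to $\xi_0$. Let
\[
\|\xi-\xi_0\|+|s-s_0|\le\tau\bar r,
\]
where $\tau$ is small compared with $\eta$. By Proposition \ref{reach} and Theorem \ref{federer}, the unit vector $\nu=-\nabla_\xi\Phi(\xi,s)$ exists, and the disc of radius $r(s)$ about $\xi-(r(s)-\Phi(\xi,s))\nu$ misses $E_s$. By \eqref{upper}, $p_0$ is within distance $\tau\bar r$ of $E_s$. Comparing $p_0$ with the center of the disc gives
\[
\|\eta e+(1-\eta)\nu\|\ge1-C\tau
\]
with an absolute constant $C$. Hence $e\cdot\nu\ge1-\eta$ if $\tau=c\eta^2$ with a small absolute $c>0$.

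Let $N_{\xi_0}=\{\xi:\|\xi-\xi_0\|+|g(\xi)-s_0|<\tau\bar r\}$. For $\xi\in N_{\xi_0}$ and small $t>0$, we obtain
\[
\Phi(\xi+te,g(\xi))\le\eta\,r(g(\xi))-(1-\eta)t .
\]
Together with \eqref{upper}, this yields $g(\xi+te)\ge g(\xi)+(1-\eta)t$.

Lemma \ref{smooth} with $\mu=1-\eta$ now gives a smooth $h$ on $\Omega$ with $\|\nabla h\|\ge1$ and $g\le h\le(1+\epsilon)g/(1-\eta)$. By \eqref{gbounds}, $h$ extends continuously by zero to $K$, property (ii) holds, and property (i) holds when $\eta$ and $\epsilon$ are small. Finally, \eqref{issf} follows from Proposition \ref{necessary}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
The lower bounds, and both cases with infinite value, follow from Proposition \ref{necessary}.

(b) Let $J>J_\infty(\D)$ and apply Theorem \ref{main} with $\rho(t)=t/J$. This gives $d\le h\le Jd/\theta^2$. Here $r$ is linear. By \eqref{start} and \eqref{gbounds}, $g$ is Lipschitz and comparable with $d$, and $N_\xi$ contains a disc about $\xi$ of radius comparable with $d(\xi)$. So the second part of Lemma \ref{smooth} applies, and $B=-h^2/2$ has a Lipschitz gradient. Letting $J\to J_\infty(\D)$ and $\theta\to1$ proves (b).

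(a) The components of $K$ are at positive distance from each other, so we may treat them separately and assume that $K$ is connected. Let $J>J(\D)$, with $s$ as in Definition \ref{defJ}. Every component $\Omega'$ of $\Omega$ contains a disc of radius $s/(2J)$. Hence there are finitely many components, and it suffices to construct $h$ in each of them near its boundary.

Let $\Omega'$ be the unbounded component. Its complement is compact and connected. Every point of $\Omega'$ starts a path on $[0,s]$ with $d(\gamma(t))\ge t/J$. By compactness and the connectedness of $\Omega'$, these paths can be continued to the exterior of a large disc in uniformly bounded time, with clearance uniformly bounded away from zero. We then continue them radially.

The hypothesis of Theorem \ref{main} therefore holds for $\R^2\setminus\Omega'$, with a piecewise linear, $1$-Lipschitz profile $\rho$ that equals $t/J$ near zero. Then $\rho_1=\rho$, and $r$ is linear near zero. As in (b), we obtain near $\partial\Omega'$ an escape function with $h\le Jd/\theta^2$ and with $\|\nabla h\|$ and $d\,\|\nabla^2h\|$ bounded.

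If $\Omega'$ is bounded, let $I$ be an inversion centered at a point $o\in\Omega'$, with conformal factor $\lambda=\|DI\|$. Then $I(\Omega'\setminus\{o\})$ is the complement of a compact connected set. In the $\delta$-neighborhood of $k\in\partial\Omega'$, the map $I$ multiplies all distances by $\lambda(k)(1+O(\delta))$, uniformly in $k$. So it preserves the local John constant, and the previous case gives a function $h'$ on the image. The function $h=(h'\circ I)/\lambda$ satisfies
\[
\|\nabla h\|\ge1-O(d),\qquad h\le(1+O(d))\,Jd/\theta^2,
\]
and has the same type of derivative bounds. Multiply $h$ by a constant slightly larger than one, and restrict it to a small neighborhood of $\partial\Omega'$.

The pieces form an escape function near $K$, and $h\ge d$ there by Proposition \ref{necessary}. This proves (a).
\end{proof}

The gradient structure loses no generality among Lipschitz feedbacks that vanish on the unsafe set.

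\begin{corollary}
For a nonempty bounded $\D\subset\R^2$, the following are equivalent.
\begin{enumerate}
\item[(i)] There are $c,\lambda>0$ and a globally Lipschitz feedback $v=f(x)$, vanishing on $\D$, such that all undisturbed solutions satisfy $|x(t)|_\D\ge ce^{\lambda t}|x_0|_\D$ for $t\ge0$.
\item[(ii)] $K$ is connected and $J_\infty(\D)<\infty$.
\item[(iii)] There is a global quadratic ISSf barrier function with Lipschitz gradient.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{exact} and \eqref{est2} give (ii)$\Rightarrow$(iii)$\Rightarrow$(i). Assume (i), and let $L$ be the Lipschitz constant of $f$. Then $\|f\|\le Ld$, and
\[
d(x(\tau))\le c^{-1}e^{-\lambda(t-\tau)}d(x(t))\qquad\text{for }\tau\le t.
\]
The orbit over $[0,t]$ thus has length at most $L\,d(x(t))/(c\lambda)$. Parametrizing by arc length gives $J_\infty(\D)\le(1+L/\lambda)/c$. By the same bound, the backward flow converges locally uniformly to a retraction of $\R^2$ onto $K$. So $K$ is connected.
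\end{proof}

\section{Higher dimensions}

The crosscut argument is specific to the plane, and so is its conclusion. What remains in every dimension is a threshold. Its positive half is a $\mu$-reach estimate in the sense of \cite{CCL09}.

\begin{theorem}\label{high}
\begin{enumerate}
\item[(a)] In every dimension, $J=J(\D)<\sqrt2$ implies $\kappa(\D)\le J^2/(2-J^2)$. The same holds for $J_\infty$ and $\kappa_\infty$.
\item[(b)] For $n\ge3$ and $\epsilon\in(0,1)$, there is a bounded open set $\D\subset\R^n$, with closure homeomorphic to a closed ball, such that $J_\infty(\D)\le\sqrt{2/(1-\epsilon)}$ and $\kappa(\D)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $J<J'<\sqrt2$, with $s$ as in Definition \ref{defJ} for $J'$. Given $\xi_0$ with $0<d_0=d(\xi_0)<s$, let $y=\xi_0+d_0e$ be the position of its path at time $d_0$. Then $\|e\|\le1$ and $d(y)\ge2d_0/J'$.

Suppose that $d$ is differentiable at $\xi\in\B_{\eta d_0}(\xi_0)$, with $\eta$ small. Then $k=\xi-d(\xi)\nabla d(\xi)$ lies in $K$. From $\|y-k\|\ge d(y)$ we get $\|e+\nabla d(\xi)\|\ge2/J'-2\eta$, and therefore
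\[
\nabla d(\xi)\cdot e\ge2(1/J'-\eta)^2-1>0 .
\]
Apply Lemma \ref{smooth} to $g=d$, and let $\eta,\epsilon\to0$ and $J'\to J$.

(b) Let $A_0$ be the square $[-1,1]^2$ with the cusp $\{(a,b):a>0,\ |b|<a^2/2\}$ removed. Put
\[
A=A_0\times[0,1]^{n-3},\qquad \varphi(y)=\dist(y,\R^{n-1}\setminus A),\qquad \D=\{(y,z):|z|<\epsilon\varphi(y)\}.
\]
The set $K$ is the region between two graphs over the topological ball $A$, and these graphs agree exactly on $\partial A$. So $K$ is a topological ball.

Let $\xi=(y,z)\in\Omega$, where by symmetry $z\ge0$, and put $\gamma(t)=(y,z+t)$. Since $z\ge\epsilon\varphi(y)$, every $k=(y',z')\in K$ satisfies $z'-z\le\epsilon\|y-y'\|$. Hence
\[
\|\gamma(t)-k\|^2\ge\|\xi-k\|^2+t^2-2\epsilon t\|\xi-k\|\ge\tfrac{1-\epsilon}2\,(d(\xi)+t)^2 .
\]
This is the bound on $J_\infty(\D)$.

The points $(a,\pm a^2/2,0,\dots,0)$ of $K$ are at distance $a^2$. A connected subset of $K$ containing both must meet $\{b=0\}$, so its diameter is at least $a$. Letting $a\to0$ in Proposition \ref{necessary}(ii) gives $\kappa(\D)=\infty$.
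\end{proof}

For $n=2$, the same construction with $A=\{0\}\cup\bigcup_{i\ge0}[2^{-2i-1},2^{-2i}]$ gives a set with infinitely many components and the same bound on $J_\infty$. Thus the topological hypothesis in Theorem \ref{exact} does not follow from the John condition.

\section{Examples}

\emph{Convex sets.} If $\D$ is convex, like the disc in \cite{RJ17}, then $d$ is an escape function and $\kappa_\infty(\D)=1$.

\emph{Polygons.} Let $\D$ be a nonconvex simple polygon, and let $\alpha<\pi$ be the smallest angle of the free space at a vertex. Starting arbitrarily near that vertex, a path gains clearance at a rate of at most $\sin(\alpha/2)$. Conversely, near any vertex with free angle below $\pi$, motion parallel to the bisector achieves at least this rate. Elsewhere the robot can move directly away from $\D$. Theorem \ref{exact} gives
\[
\kappa(\D)=1/\sin(\alpha/2).
\]

\emph{A room with a door.} Let $K$ be the unit circle with an open arc of angle $2\beta\le\pi$ removed at the top. Its endpoints are $(\pm w,a)$, where $w=\sin\beta$ and $a=\cos\beta$. For $\beta<\pi/2$ the distance has a local maximum at the center, so no function of the distance is a global barrier function. Nevertheless,
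\[
\kappa_\infty=J_\infty=\max_{\tau\ge0}\frac{1+a+\tau}{\sqrt{w^2+\tau^2}}=\frac1{\sin(\beta/2)} .
\]
For the upper bound, move directly away from a nearest point of $K$. If the ray $\{(0,y):y\ge0\}$ is reached, follow it upward. Before the ray, $d(\gamma(t))=d(\xi)+t$. On the ray, $d(\xi)+t\le1+y$ and $d(\gamma(t))^2=w^2+(y-a)^2$.

For the lower bound, start inside the circle and let the starting point tend to $(0,-1)$. In the limit, a path needs time at least $1+a$ to reach the segment between the endpoints. A time $\tau$ later, its clearance is at most $\sqrt{w^2+\tau^2}$.

\emph{Rough and pinched sets.} The exterior of the von Koch snowflake is a John domain \cite{NV91}. The snowflake therefore has a global quadratic ISSf barrier function with Lipschitz gradient, although its boundary is nowhere differentiable. Two externally tangent discs have none, even locally, by Proposition \ref{necessary}(ii).

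\section{Conclusion}

For the planar robot under the gradient law, we have characterized the bounded unsafe sets that admit a quadratic ISSf barrier function, and we have shown that the optimal constant is the John constant. For connected unsafe sets and bounded speed, a smooth static feedback matches every $\mathcal K_\infty$ clearance profile that is attainable in open loop, up to an arbitrarily small loss. In dimension three and higher, a John constant below $\sqrt2$ suffices and no larger threshold does. A full characterization in these dimensions remains open.

\end{document}
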